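# Near-Maximal Width Learning of Piecewise Convex Binary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary functions that are constant on each of $N$ convex sets covering $\mathbb R^d$, such as oblique decision trees and nearest-prototype rules. The data lie in a Euclidean ball of radius $B$, with arbitrary distribution and labels. For $0\le\beta<\gamma\le B$, we give an algorithm whose hypothesis is correct with width $\beta$ at least as often, up to $\epsilon$, as the best such function is correct with width $\gamma$. With $\Delta=B^2/(\gamma^2-\beta^2)$, it uses $(N/\epsilon)^{O(\Delta)}$ examples in every dimension, and time polynomial in this number and $d$. For statistical query algorithms the exponent is optimal up to a constant factor, provided that $\beta\le B/2$, $\Delta\ge32$, $d>N$, and $N$ and $1/\epsilon$ are large in terms of $\Delta$.

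*Key words:* Sample width, Agnostic learning, Robust learning, Statistical queries

## 1 Introduction

### 1.1 Width in high dimension

Anthony and Ratsaby [2] proposed *width* as a substitute for the margin when a classifier comes with no underlying real-valued function. A binary function has width $\gamma$ at a point if it is constant within distance $\gamma$ of that point. On an interval, they bounded the error of every binary function in terms of its width on the sample, and they gave an algorithm that maximizes this width. They left open what should be done on other domains.

Later bounds for metric spaces [3, 16] involve covering numbers or related quantities. For arbitrary functions this is unavoidable. A ball of radius $B$ in $\mathbb R^d$ contains $2^{\Omega(d)}$ points at mutual distance at least $B$, and every labeling of them can be realized with width $B/2$. By contrast, the margin of a halfspace allows efficient learning from a sample whose size does not depend on $d$. We would like to know when width does the same.

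The functions in [2] are built from intervals, and we replace intervals by convex sets. Our main result is that, for fixed widths, one polynomial-time algorithm competes with *all* functions built from $N$ convex sets. Its hypothesis keeps nearly all of their width, on new examples as well as on the sample. Only the distance to the opposite class matters: the convex sets may be arbitrarily thin, and boundaries between sets of the same class may pass through the data.

### 1.2 Notation

Let $X=\{x\in\mathbb R^d:\|x\|\le B\}$, with the Euclidean norm, and let $Y=\{-1,1\}$ and $Z=X\times Y$. We write $\mathbb I\{\cdot\}$ for an indicator and $u_+=\max(u,0)$, and we take $\operatorname{sgn}(0)=-1$. The letter $g$ denotes a standard normal variable and $G$ a standard normal vector in $\mathbb R^d$.

A *binary function* is a Borel map $h:\mathbb R^d\to Y$. Its *width* at $x$ is
$$\omega_h(x)=h(x)\,\operatorname{dist}\big(x,\{z\in\mathbb R^d:h(z)\ne h(x)\}\big).$$
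A sample $\zeta=((x_i,y_i))_{i=1}^m$ is drawn from $P^m$, where $P$ is any distribution on $Z$. For $\gamma>0$, the $\gamma$-width errors on $\zeta$ and on $P$ are
$$L^\gamma_\zeta(h)=\frac1m\sum_{i=1}^m\mathbb I\{y_i\omega_h(x_i)<\gamma\},\qquad L^\gamma(h)=P\{y\,\omega_h(x)<\gamma\}.$$
We judge a hypothesis by its *robust error*
$$R^\beta(h)=P\{h(x')\ne y\text{ for some }x'\in\mathbb R^d\text{ with }\|x'-x\|\le\beta\}.$$
Thus $R^0(h)$ is the generalization error $L(h)$, and $R^\beta(h)\ge L^\beta(h)$ for $\beta>0$.

For $N\ge2$, let $\mathcal C_N$ consist of the binary functions $h$ for which $\mathbb R^d$ is a union of at most $N$ convex sets, on each of which $h$ is constant. We call these sets *pieces*. They may overlap. The class includes:

- decision trees of any depth with at most $N$ leaves and affine tests (*oblique trees*);
- nearest-prototype rules with $N$ prototypes, with ties broken by a fixed order;
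- intersections of $N-1$ halfspaces;
- signs of ReLU networks with at most $N/2$ activation regions, whatever their weights.

Running times count real arithmetic operations, comparisons, evaluations of elementary functions and of the normal distribution function, and draws of normal variables.

## 2 A related problem: prediction without a time limit

We first consider an easier problem, in which computation is free and only the ordinary error matters. It provides a bound for comparison, and it introduces the one property of $\mathcal C_N$ that the main theorem needs.

**Lemma 1** *Let $h\in\mathcal C_N$ and $y\,\omega_h(x)\ge\gamma>0$. Let $\xi$ be a random vector such that $\Pr(\langle w,\xi\rangle\ge\gamma)\le p$ for every unit vector $w$. Then $\Pr(h(x+\xi)\ne y)\le Np$.*

**Proof.** Let $D$ be a nonempty piece on which $h=-y$, and let $c$ be the point of its closure nearest to $x$. Then $\|c-x\|\ge\gamma$. With $w=(c-x)/\|c-x\|$, convexity gives $\langle w,z-x\rangle\ge\gamma$ for all $z\in D$. Hence $\Pr(x+\xi\in D)\le p$. Since the pieces cover $\mathbb R^d$, summing over them proves the claim. □

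So $h$ tolerates Gaussian noise of size about $\gamma/\sqrt{\ln N}$ *in every coordinate*. In high dimension such noise takes $x$ far outside $X$, which is why the pieces must cover the whole space. Fawzi, Moosavi-Dezfooli and Frossard [13] made a related comparison of random and worst-case perturbations for affine classifiers and boundaries of small curvature.

Lemma 1 lets us use the random projection method of Arriaga and Vempala [4] without assuming a margin for any individual hyperplane.

**Theorem 1** *Let $H=\mathcal C_N$ and $W=N^2$, or let $H$ be the class of oblique trees with at most $N$ leaves and $W=N$. Let $0<\gamma\le B$ and $\delta\in(0,1)$. There is a randomized learning rule whose output satisfies, for every $P$ and with probability at least $1-\delta$,*
$$L(\hat h)\le\min_{h\in H}L^\gamma_\zeta(h)+O\left(\sqrt{\frac{WB^2\,\ln N\,\ln(2Nm/\delta)}{\gamma^2m}}\right).$$
*The implied constant is absolute.*

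**Proof.** Let $k=\lceil8(B/\gamma)^2\ln(2Nm/\delta)\rceil$, and draw a $k\times d$ matrix $A$ of independent standard normal entries. Let $H'$ be the class corresponding to $H$ on $\mathbb R^k$. Choose $h'\in H'$ with the fewest errors on the examples $(Ax_i,y_i)$, and return $\hat h(x)=h'(Ax)$.

For $x\in X$, put $\xi=A^{\mathsf T}Ax/k-x$. For a unit vector $w$, the variable $\langle w,\xi\rangle$ is $\|x\|$ times an average of $k$ independent copies of $UV-c$, where $U,V$ are standard normal with some correlation $c$. We can write
$$UV=\tfrac{1+c}2g_1^2-\tfrac{1-c}2g_2^2$$
with $g_1,g_2$ independent standard normal. For $|u|\le1/4$ we have $\ln\mathbb Ee^{u(g^2-1)}\le2u^2$, and hence $\ln\mathbb Ee^{u(UV-c)}\le2u^2$. Markov's inequality with $u=\gamma/(4B)$ gives
$$\Pr(\langle w,\xi\rangle\ge\gamma)\le e^{-k\gamma^2/(8B^2)}\le\frac{\delta}{2Nm}.$$

Fix $\zeta$ and a minimizer $h$ of $L^\gamma_\zeta$ in $H$. The function $v\mapsto h(A^{\mathsf T}v/k)$ belongs to $H'$. By Lemma 1, with probability at least $1-\delta/2$ it is correct on every projected example for which $y_i\omega_h(x_i)\ge\gamma$. The sample error of $h'$ is then at most $L^\gamma_\zeta(h)$.

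It remains to bound the VC-dimension of $H'$. On a finite set, replace each piece by the convex hull of the points it contains. Oppositely labeled hulls are strictly separated by a hyperplane. So a member of $\mathcal C_N$ agrees on that set with a union of $N$ intersections of $N$ (possibly trivial) halfspaces. A tree uses fewer than $N$ halfspaces and has at most $8^N$ possible labeled shapes. In both cases, the number of dichotomies of $n>k$ points is at most $8^N(en/(k+1))^{(k+1)W}$. The VC-dimension is therefore $v=O(Wk\ln N)$.

The standard uniform deviation bound $O(\sqrt{(v+\ln(2/\delta))/m})$ (see [1]), applied conditionally on $A$, completes the proof. □

This rule requires an error minimization that we do not know how to perform efficiently. It also gives no useful guarantee on the width of $\hat h$ in high dimension.

## 3 Learning with nearly maximal width

### 3.1 The main theorem

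**Theorem 2** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $0\le\beta<\gamma\le B$ and $\epsilon,\delta\in(0,1)$, and suppose that*
$$m\ge\left(\frac N\epsilon\right)^{C\Delta}\ln\frac4\delta,\qquad\text{where}\quad\Delta=\frac{B^2}{\gamma^2-\beta^2}.$$
*For every $d$ and every distribution $P$ on $Z$, Algorithm NMW below runs in time polynomial in $d$ and $m$. With probability at least $1-\delta$ over the sample and its own random choices, it returns a binary function $\hat h$ such that, for all $h\in\mathcal C_N$,*
$$R^\beta(\hat h)\le\min\{L^\gamma_\zeta(h),\,L^\gamma(h)\}+\epsilon .$$
*The function $\hat h$ is deterministic and can be evaluated in time polynomial in $d$ and $m$.*

For instance, fix $\gamma/B$ and take $\beta=0.99\gamma$. The sample size is then polynomial in $N/\epsilon$ and independent of $d$. The algorithm is told $N$, but nothing about the form of the pieces, and $\hat h$ need not belong to $\mathcal C_N$.

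The closest earlier algorithms are of two kinds. The first kind bounds only the ordinary error, which is the case $\beta=0$. Klivans and Servedio [18], Gottlieb, Kaufman, Kontorovich and Nivasch [15], and Patel and Vempala [22] learn a single polyhedron with a margin from noise-free labels. In that setting their algorithms can be faster than ours, or use fewer examples.

For arbitrary labels, Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [9] use Gaussian smoothing to learn functions of a few linear forms that have bounded Gaussian surface area. For intersections of $N$ halfspaces and $B=1$, their running time is $N^{\mathrm{poly}(\ln N/(\epsilon\gamma))}$, apart from the dependence on $d$. For fixed $\gamma$, Theorem 2 makes this polynomial in $N/\epsilon$ and extends it to all of $\mathcal C_N$.

The second kind guarantees the robustness of the output, for particular classes such as halfspaces [12] and quadratic threshold functions [6]. For a single halfspace, arbitrary labels and $\beta=(1-\nu)\gamma$, Diakonikolas, Kane and Manurangsi [12] give a proper learner whose running time is exponential in $B^2/(\nu\gamma)^2$. Here $\Delta\le B^2/(\nu\gamma^2)$. Ashtiani, Pathak and Urner [5] study the comparison of two radii for general VC classes, without a bound on running time. Bubeck, Lee, Price and Razenshteyn [8] show that robust learning can be intractable for statistical query algorithms.

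We know of no earlier polynomial-time guarantee like Theorem 2 for oblique trees or nearest-prototype rules, even with fixed widths and noise-free labels.

### 3.2 Proof of the main theorem

*Overview*

Lemma 1 turns width $\gamma$ into a very small probability of error under Gaussian noise. Conversely, a sufficiently small error under noise implies width $\beta$ for a smoothed classifier. This converse is the principle of randomized smoothing [11, 19]. Together, the two steps cost a term of order $N\exp(-(\gamma^2-\beta^2)/(2\sigma^2))$, where $\sigma^2$ is the noise variance. This is the source of $\Delta$.

To obtain an algorithm, we represent the noise around every point of $X$ by weights on one common set of random points. We then optimize over *all* labelings of those points, so we never have to find the pieces. A single minimum cut performs this optimization.

We use the following standard facts (see [21]). For a class $F$ of real functions and independent identically distributed $\xi_1,\dots,\xi_n$, let
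$$\operatorname{Rad}_n(F)=\mathbb E\sup_{f\in F}\frac1n\sum_i s_if(\xi_i),$$
where the $s_i$ are independent random signs. This quantity is subadditive over sums of classes. It is unchanged by negating the class or adding a fixed function. Composition with an $\ell$-Lipschitz map of $\mathbb R$ multiplies it by at most $\ell$. If all the functions take values in one interval of length $c$, then with probability at least $1-\delta/4$,
$$\mathbb Ef-\frac1n\sum_if(\xi_i)\le2\operatorname{Rad}_n(F)+c\sqrt{\frac{\ln(4/\delta)}{2n}}\qquad\text{for all }f\in F.\tag{1}$$

*The related class of real functions*

Put
$$\lambda=2\Delta\ln\frac{8N}\epsilon,\qquad\sigma=\frac B{\sqrt\lambda},\qquad a=\frac\gamma\sigma,\qquad\theta=e^{\beta^2/(2\sigma^2)},$$
$$\mu=\mathbb E\big[e^{-ag}\,\mathbb I\{g>0\}\big]=e^{a^2/2}\Pr(g\ge a),\qquad K=\frac{2\theta}\mu,\qquad\Lambda=\frac{2e^{4\lambda}}\mu .$$
These choices give
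$$KN\Pr(g\ge a)=2Ne^{-(\gamma^2-\beta^2)/(2\sigma^2)}=2Ne^{-\lambda/(2\Delta)}=\frac\epsilon4 .\tag{2}$$

We have $\Delta\ge1$, $\lambda\ge1$ and $a\le\sqrt\lambda$. Jensen's inequality gives $\mu=\frac12\mathbb Ee^{-a|g|}\ge\frac12e^{-\lambda}$. Hence each of $\lambda,\theta,1/\mu,K,\Lambda,1/\epsilon$ lies between $1$ and $(N/\epsilon)^{O(\Delta)}$. Set $T=dm$. If $C$ is large enough, then
$$24\,\theta\Lambda\lambda\sqrt{\frac dT}+\Lambda\sqrt{\frac{\ln(4/\delta)}{2T}}\le\frac\mu4,\qquad\quad K\Lambda\sqrt{\frac{\ln(4/\delta)}m}\le\frac\epsilon8 .\tag{3}$$

Let $z$ be distributed as $\sigma G$. The density of $x+\sigma G$ with respect to the law of $z$ is
$$\rho_x(z)=\exp\left(\frac{\langle x,z\rangle}{\sigma^2}-\frac{\|x\|^2}{2\sigma^2}\right).$$
It satisfies
$$\mathbb E\rho_x=1,\qquad\mathbb E\rho_x\rho_{x'}=e^{\langle x,x'\rangle/\sigma^2}.\tag{4}$$
These are the positive random features used in [10]. We truncate them, writing $r_x=\min(\rho_x,\Lambda)$.

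Draw independent copies $z_1,\dots,z_T$ of $z$. For a labeling $b\in Y^T$, define
$$f_b(x)=\frac1T\sum_{j=1}^Tb_j\,r_x(z_j),\qquad h_b=\operatorname{sgn}f_b,$$
$$e_b(x,y)=\frac1T\sum_{j=1}^Tr_x(z_j)\,\mathbb I\{b_j\ne y\},\qquad\ell_b(x,y)=\min\{1,Ke_b(x,y)\}.$$

**Algorithm NMW:**

**Input:** A sample $\zeta\in Z^m$ and the parameters $N,B,\gamma,\beta,\epsilon$.

1. Draw $z_1,\dots,z_T$ and compute $c_{ij}=Kr_{x_i}(z_j)/T$.
2. Form a directed graph with a source, a sink, a vertex for each example $i$ and a vertex for each $z_j$.
   - If $y_i=1$, add an arc of capacity $1$ from the source to $i$, and an arc of capacity $c_{ij}$ from $i$ to each $z_j$.
   - If $y_i=-1$, add an arc of capacity $c_{ij}$ from each $z_j$ to $i$, and an arc of capacity $1$ from $i$ to the sink.
3. Find a minimum cut. Put $\hat b_j=1$ if $z_j$ is on the source side, and $\hat b_j=-1$ otherwise.

**Output:** $\hat h=h_{\hat b}$.

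Once the sides of the $z_j$ are fixed, the two placements of vertex $i$ cost $1$ and $Ke_b(x_i,y_i)$, independently of the other examples. Therefore
$$\hat b\ \text{ minimizes }\ \frac1m\sum_{i=1}^m\ell_b(x_i,y_i)\ \text{ over }b\in Y^T.\tag{5}$$
The graph has $m+T+2$ vertices, so the claims about running time follow. Related cut and matching computations, on graphs that join conflicting examples, appear in [7, 16].

*Small loss implies width*

For $x\in X$ and $\|x'-x\|\le\beta$, define
$$\psi_{x,x'}=\tfrac12r_{x'}-(r_{x'}-\theta r_x)_+ .$$

**Lemma 2** *With probability at least $1-\delta/4$, every such pair $x,x'$ satisfies $\frac1T\sum_j\psi_{x,x'}(z_j)\ge\mu/2$.*

**Proof.** We first bound the expectation. Let $t=\|x'-x\|/\sigma$, so that $t\le a$ and $\theta e^{-t^2/2}\ge1$. At the random point $x'+\sigma G$, the ratio $\rho_x/\rho_{x'}$ is distributed as $e^{-t^2/2-tg}$. Thus
$$\mathbb E(\rho_{x'}-\theta\rho_x)_+=\mathbb E\big(1-\theta e^{-t^2/2-tg}\big)_+\le\mathbb E(1-e^{-tg})_+\le\mathbb E(1-e^{-ag})_+=\tfrac12-\mu .$$

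Truncation does not increase the positive part on the left. If $\rho_x\ge\Lambda$, then $r_{x'}-\theta r_x\le0$. Otherwise $r_x=\rho_x$ and $r_{x'}\le\rho_{x'}$.

Also $\|x'\|\le2B$, so (4) gives
$$\mathbb Er_{x'}\ge1-\frac{\mathbb E\rho_{x'}^2}\Lambda\ge1-\frac{e^{4\lambda}}\Lambda=1-\frac\mu2 .$$
It follows that $\mathbb E\psi_{x,x'}\ge3\mu/4$.

Next we make the estimate uniform. The affine functions $\ln\rho_x$ with $\|x\|\le2B$ have Rademacher complexity at most
$$\frac{2B}{\sigma^2}\,\mathbb E\Big\|\frac1T\sum_js_jz_j\Big\|+2\lambda\,\mathbb E\Big|\frac1T\sum_js_j\Big|\le2\sqrt{\frac{\lambda d}T}+\frac{2\lambda}{\sqrt T}\le4\lambda\sqrt{\frac dT}.$$
The map $u\mapsto\min(e^u,\Lambda)$ is $\Lambda$-Lipschitz, so the corresponding functions $r_x$ have complexity at most $4\Lambda\lambda\sqrt{d/T}$. The functions $\psi_{x,x'}$ have at most $\frac12+1+\theta\le3\theta$ times this complexity, and they take values in $[-\Lambda/2,\Lambda/2]$. By (1) and (3), with probability at least $1-\delta/4$, none of their empirical means is more than $\mu/4$ below its expectation. □

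Suppose that the event of Lemma 2 holds. Take any $b\in Y^T$, any $(x,y)\in Z$ and any $x'$ within distance $\beta$ of $x$. Since $r_{x'}\le\theta r_x+(r_{x'}-\theta r_x)_+$, we have
$$\begin{aligned}
\tfrac12\,yf_b(x')&=\frac1{2T}\sum_jr_{x'}(z_j)-e_b(x',y)\\
&\ge\frac1T\sum_j\psi_{x,x'}(z_j)-\theta e_b(x,y)\\
&\ge\frac\mu2\big(1-Ke_b(x,y)\big).
\end{aligned}$$
So if $\ell_b(x,y)<1$, then $h_b=y$ on the whole closed ball of radius $\beta$ about $x$. Consequently
$$R^\beta(h_b)\le\mathbb E_P\,\ell_b\qquad\text{for every }b\in Y^T.\tag{6}$$

*Width implies small loss*

**Lemma 3** *For each fixed $\zeta$, with probability at least $1-\delta/4$ over $z_1,\dots,z_T$,*
$$\min_{b\in Y^T}\frac1m\sum_i\ell_b(x_i,y_i)\le\min_{h\in\mathcal C_N}L^\gamma_\zeta(h)+\frac\epsilon2 .$$

**Proof.** The quantity $L^\gamma_\zeta$ takes finitely many values, so we may fix a minimizer $h$ before drawing the $z_j$. Let $I=\{i:y_i\omega_h(x_i)\ge\gamma\}$, and put
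$$V(z)=\frac Km\sum_{i\in I}r_{x_i}(z)\,\mathbb I\{h(z)\ne y_i\}.$$
For $i\in I$, the inequality $r_{x_i}\le\rho_{x_i}$ and Lemma 1 give
$$\mathbb E\big[r_{x_i}(z)\,\mathbb I\{h(z)\ne y_i\}\big]\le\Pr\big(h(x_i+\sigma G)\ne y_i\big)\le N\Pr(g\ge a).$$
Hence $\mathbb EV\le\epsilon/4$ by (2). Since $0\le V\le K\Lambda$, Hoeffding's inequality and (3) show that $\frac1T\sum_jV(z_j)\le\epsilon/2$ with probability at least $1-\delta/4$.

Take $b_j=h(z_j)$. Bounding $\ell_b$ by $Ke_b$ on $I$ and by $1$ elsewhere gives
$$\frac1m\sum_i\ell_b(x_i,y_i)\le L^\gamma_\zeta(h)+\frac1T\sum_jV(z_j),$$
which proves the lemma. □

*Final steps*

Fix $z_1,\dots,z_T$. Apart from a term that does not depend on $b$, the quantity $e_b(x,y)$ is the inner product of the unit vector $b/\sqrt T$ with
$$\left(-\frac{y\,r_x(z_j)}{2\sqrt T}\right)_{j=1}^T,$$
a vector of norm at most $\Lambda/2$. By the Cauchy–Schwarz inequality, $\operatorname{Rad}_m(\{e_b\})\le\Lambda/(2\sqrt m)$. Hence $\operatorname{Rad}_m(\{\ell_b\})\le K\Lambda/(2\sqrt m)$, a bound that involves neither $T$ nor $d$. By (1) and (3), with probability at least $1-\delta/4$,
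$$\mathbb E_P\,\ell_b\le\frac1m\sum_i\ell_b(x_i,y_i)+\frac\epsilon4\qquad\text{for every }b\in Y^T.\tag{7}$$

Combining (5), (6), (7) and Lemma 3, we find that with probability at least $1-3\delta/4$,
$$R^\beta(\hat h)\le\min_{h\in\mathcal C_N}L^\gamma_\zeta(h)+\frac{3\epsilon}4 .$$

Finally, fix $h_0\in\mathcal C_N$ with $L^\gamma(h_0)\le\inf_{h\in\mathcal C_N}L^\gamma(h)+\epsilon/8$. By Hoeffding's inequality and (3), we have $L^\gamma_\zeta(h_0)\le L^\gamma(h_0)+\epsilon/8$ with probability at least $1-\delta/4$. This gives the bound in terms of $L^\gamma$ and completes the proof of Theorem 2. □

### 3.3 A special case

When the width error is zero, the analogy with the margin that motivated [2] becomes an implication.

**Theorem 3** *Let $\gamma>0$ and $\sigma^2=\gamma^2/(2\ln2N)$. There is a map $\phi$ from $X$ to the unit sphere of a Hilbert space, with*
$$\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2/(2\sigma^2)},$$
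*such that every $h\in\mathcal C_N$ has a unit vector $w_h$ for which*
$$y\,\omega_h(x)\ge\gamma\quad\Longrightarrow\quad y\langle w_h,\phi(x)\rangle\ge\tfrac12(2N)^{-B^2/\gamma^2}\qquad((x,y)\in Z).$$

**Proof.** Work in $L^2$ of the law of $\sigma G$. Put $\phi(x)=\rho_x/\|\rho_x\|_2$ and $w_h=h$. Equation (4) gives the stated inner products, and also $\|\rho_x\|_2\le(2N)^{B^2/\gamma^2}$. If $y\,\omega_h(x)\ge\gamma$, then Lemma 1 and the bound $\Pr(g\ge u)\le\frac12e^{-u^2/2}$ give
$$y\langle h,\rho_x\rangle=1-2\Pr\big(h(x+\sigma G)\ne y\big)\ge1-Ne^{-\gamma^2/(2\sigma^2)}=\tfrac12 .$$
Dividing by $\|\rho_x\|_2$ proves the claim. □

By the Perceptron convergence theorem (see [1]), the Perceptron with this Gaussian kernel makes at most $4(2N)^{2B^2/\gamma^2}$ mistakes on any sequence in $Z$ that some member of $\mathcal C_N$ classifies with width $\gamma$.

## 4 Implications for learning algorithms

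### 4.1 Maximizing the sample width

On an interval, the bound in [2] covers every algorithm that maximizes the sample width $\min_iy_i\omega_h(x_i)$. In high dimension, such an algorithm can need far more examples than the rule of Theorem 1.

Write points of $\mathbb R\times\mathbb R^q\times\mathbb R^q$ as $(t,u,v)$, let $e_i$ be the coordinate vectors, and take $B=3/2$. Give mass $1/4$ to each of the two points $(\pm\frac12,0,-e_1)$. Spread the remaining mass evenly over the $q^2$ points $(\frac12,e_i,e_j)$. Label each point by $\operatorname{sgn}t$.

Suppose the sample contains both heavy points. Then no function has sample width greater than $1/2$. Let $U$ be the set of pairs $(i,j)$ absent from the sample, and define
$$\Pi=\Big\{(u,v):\ v\ge0,\quad\sum_jv_j\le1,\quad u_i\le\sum_{j:(i,j)\in U}v_j\ \text{ for all }i\Big\}.$$
If $(i,j)\in U$, then $(e_i,e_j)\in\Pi$. Otherwise $u_i+v_j\le1$ throughout $\Pi$, so $(e_i,e_j)$ is at distance at least $1/\sqrt2$ from $\Pi$. The point $(0,-e_1)$ is at distance at least $1$ from $\Pi$.

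Consider the function that equals $-1$ exactly when $t\le0$ or $(u,v)\in\Pi$. It is an oblique tree with $N=2q+3$ leaves, and it attains the maximal sample width $1/2$. Yet its error is at least $1/4$ whenever $m\le q^2/2$. A sample-width maximizer over these trees may therefore need order $N^2$ examples, whereas $O(N\ln^2N)$ suffice in Theorem 1 for fixed accuracy and confidence.

### 4.2 Optimality among statistical query algorithms

A *statistical query algorithm* [17] with tolerance $\tau$ has no access to individual examples. It submits functions $\varphi:Z\to[-1,1]$ and receives arbitrary values within $\tau$ of $\mathbb E_P\varphi$. We say that it *succeeds* if, for every $P$ and every such oracle, with probability at least $2/3$ its output satisfies
$$R^\beta(\hat h)\le\inf_{h\in\mathcal C_N}L^\gamma(h)+\epsilon .$$

Our method can be carried out in this model. Take $\delta=1/3$ and $T=d(N/\epsilon)^{O(\Delta)}$ as in Section 3.2, and put $F(b)=\mathbb E_P\ell_b$. The proof of Lemma 3 applies with $P$ in place of the sample and $h_0$ in place of the minimizer. It gives $\min F\le\inf L^\gamma+5\epsilon/8$ with probability at least $1-\delta/4$. By (6), it suffices to minimize $F$ to within $\epsilon/4$.

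Each value of $F$ is a statistical query. Moreover, $F$ is a submodular function of the set $\{j:b_j=1\}$, because each $\ell_b(x,y)$ is a concave function of a sum of nonnegative weights over this set or its complement.

The Lovász extension of $F$ to $[0,1]^T$ is therefore convex and has the same minimum [20]. At each point it is a convex combination of the values of $F$ on a chain of $T+1$ sets, and the successive differences of these values form a subgradient. Queries determine each coordinate of that subgradient to within $2\tau$. Run $J$ steps of projected subgradient descent, and return the queried set with the smallest answer. Its value exceeds $\min F$ by $O(T/\sqrt J+T\tau)$. So we succeed with both the number of queries and $1/\tau$ bounded by $d^{O(1)}(N/\epsilon)^{O(\Delta)}$.

The next result is the converse.

**Theorem 4** *Let $0\le\beta<\gamma\le B$ and $\beta\le B/2$. Let $n$ be an integer with $1\le n\le\Delta/32$, and suppose that $N\ge16n$, $d>N$ and $\epsilon\le2^{-n-1}$. Any successful algorithm that makes at most $Q$ statistical queries of tolerance $\tau$ satisfies*
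$$\frac Q{\tau^2}\ge\left(\frac N{8n}\right)^n.$$
*This holds even if it need only compete with decision lists that test single coordinates and have at most $N$ leaves.*

The proof uses two known devices: the correlation between conjunctions and parities (see [14]), and a coordinate that reveals the label but can be erased by a perturbation [8].**Proof.** Let $q=2^k$ be the largest power of two with $nq\le N$. Then $q\ge16$ and $q>N/(2n)$. We use only $nq+1\le d$ coordinates.

Put $\kappa=B/(2\sqrt n)$. For $\alpha=(\alpha_1,\dots,\alpha_n)\in(\mathbb F_2^k)^n$, let $v(\alpha)\in\mathbb R^{nq}$ equal $\kappa$ in the coordinates $(i,\alpha_i)$ and zero elsewhere. For $s=(s_1,\dots,s_n)$ with each $s_i\in\mathbb F_2^k\setminus\{0\}$, define $P_s$ by drawing $\alpha$ uniformly and setting
$$y=\chi_s(\alpha)=(-1)^{\sum_i\langle s_i,\alpha_i\rangle},\qquad x=(y\beta,\,v(\alpha)).$$
Since $\|v(\alpha)\|=B/2$ and $\beta\le B/2$, we have $x\in X$.

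*A wide competitor.* Let $p_s(v)=1$ if $v_{i,c}\le\kappa/2$ for all $(i,c)$ with $\langle s_i,c\rangle=1$, and let $p_s(v)=-1$ otherwise. This function is constant on the open ball of radius $\kappa/2$ about each $v(\alpha)$.

We have $p_s(v(\alpha))=y$ whenever $y=-1$, and also whenever all the $\langle s_i,\alpha_i\rangle$ vanish. These disjoint events have total probability $\frac12+2^{-n}$. Define
$$h_s(u,v)=\begin{cases}\operatorname{sgn}u&\text{if }|u|\ge\gamma-\beta,\\ p_s(v)&\text{otherwise.}\end{cases}$$
This is a decision list with $nq/2+3\le N$ leaves.

Suppose that $p_s(v(\alpha))=y$, and let $(u,v)$ be at distance less than $\gamma$ from $(y\beta,v(\alpha))$. Then $yu>\beta-\gamma$. So if $|u|\ge\gamma-\beta$, we have $h_s(u,v)=y$. Otherwise $\beta-yu>2\beta-\gamma$, and hence
$$\|v-v(\alpha)\|^2<\gamma^2-(2\beta-\gamma)_+^2\le2(\gamma^2-\beta^2)=\frac{2B^2}\Delta\le\frac{\kappa^2}4 .$$
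The second inequality is immediate for $\beta\le\gamma/2$. For larger $\beta$ it reads $4\beta(\gamma-\beta)\le2(\gamma+\beta)(\gamma-\beta)$. Thus $h_s(u,v)=y$ in this case too. Under $P_s$ we therefore have
$$L^\gamma(h_s)\le\tfrac12-2^{-n}.$$

*What success requires.* The point $(0,v(\alpha))$ is at distance $\beta$ from $x$. So a successful output satisfies
$$\Pr\big(\hat h(0,v(\alpha))\ne\chi_s(\alpha)\big)\le R^\beta(\hat h)\le\tfrac12-2^{-n-1}.$$
Equivalently, $\mathbb E[\hat h(0,v(\alpha))\chi_s(\alpha)]\ge2^{-n}$. The $\chi_s$ are orthonormal, so by Parseval's identity any one $\hat h$ does this for at most $4^n$ values of $s$.

*Counting queries.* On the points $((y\beta,v(\alpha)),y)$, a query can be written as $\varphi_0(\alpha)+y\varphi_1(\alpha)$ with $|\varphi_1|\le1$. Its mean under $P_s$ is $\mathbb E\varphi_0+\mathbb E\varphi_1\chi_s$. By Parseval's identity, the answer $\mathbb E\varphi_0$ is valid for all but at most $\tau^{-2}$ values of $s$. Let the oracle give that answer whenever it is valid.

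For each fixed choice of the algorithm's randomness, all but at most $Q/\tau^2$ values of $s$ then lead to the same answers and the same output. Averaging over the $(q-1)^n$ values of $s$ gives
$$\tfrac23(q-1)^n\le\frac Q{\tau^2}+4^n .$$
Since $q\ge16$, we conclude that
$$\frac Q{\tau^2}\ge\tfrac25(q-1)^n\ge\left(\frac q4\right)^n\ge\left(\frac N{8n}\right)^n.\qquad\square$$

In particular, let $\beta\le B/2$ and $\Delta\ge32$, and take $N\ge2^\Delta$, $d=N+1$ and $\epsilon=1/N$. Choosing $n=\lfloor\Delta/32\rfloor$ gives $Q/\tau^2\ge N^{\Delta/128}$. Together with the upper bound, this shows that the least possible value of $Q/\tau^2$ is
$$N^{\Theta\left(B^2/(\gamma^2-\beta^2)\right)}.$$

## 5 Conclusions and further work

For functions with few convex pieces, width has much the same consequences as the margin of a halfspace. It gives sample sizes independent of the dimension and, for fixed $\Delta$, a polynomial-time algorithm that tolerates arbitrary labels. Nearly all of the width can be retained on new examples. In the range covered by Theorem 4, the cost of doing so by statistical queries is governed by $B^2/(\gamma^2-\beta^2)$.

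We have not tried to make the constant $C$ small. Our lower bound uses a small $\epsilon$ and a competitor with large error, so a better exponent may be possible for fixed $\epsilon$ or zero width error. The method also relies on the Euclidean norm, and we do not know whether a comparable result holds when width is measured in $\ell_\infty$.

## References

[1] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M. Anthony and J. Ratsaby, Maximal width learning of binary functions. *Theoretical Computer Science* **411**: 138–147, 2010.

[3] M. Anthony and J. Ratsaby, Learning bounds via sample width for classifiers on finite metric spaces. *Theoretical Computer Science* **529**: 2–10, 2014.

[4] R. I. Arriaga and S. Vempala, An algorithmic theory of learning: robust concepts and random projection. *Machine Learning* **63**: 161–182, 2006.

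[5] H. Ashtiani, V. Pathak and R. Urner, Adversarially robust learning with tolerance. *ALT*, 2023.

[6] P. Awasthi, A. Dutta and A. Vijayaraghavan, On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

[7] A. N. Bhagoji, D. Cullina and P. Mittal, Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[8] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn, Adversarial examples from computational constraints. *ICML*, 2019.

[9] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos, Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

[10] K. Choromanski et al., Rethinking attention with Performers. *ICLR*, 2021.

[11] J. Cohen, E. Rosenfeld and J. Z. Kolter, Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[12] I. Diakonikolas, D. M. Kane and P. Manurangsi, The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.

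[13] A. Fawzi, S.-M. Moosavi-Dezfooli and P. Frossard, Robustness of classifiers: from adversarial to random noise. *NeurIPS*, 2016.

[14] V. Feldman, A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences* **78**: 1444–1459, 2012.

[15] L.-A. Gottlieb, E. Kaufman, A. Kontorovich and G. Nivasch, Learning convex polyhedra with margin. arXiv:1805.09719.

[16] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer, Efficient classification for metric data. *IEEE Transactions on Information Theory* **60**: 5750–5759, 2014.

[17] M. Kearns, Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**: 983–1006, 1998.

[18] A. R. Klivans and R. A. Servedio, Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences* **74**: 35–48, 2008.

[19] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana, Certified robustness to adversarial examples with differential privacy. *IEEE Symposium on Security and Privacy*, 2019.

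[20] L. Lovász, Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer, 1983.

[21] M. Mohri, A. Rostamizadeh and A. Talwalkar, *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[22] S. Patel and S. Vempala, Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
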